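\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\Risk}{\mathcal R}
\newcommand{\acc}{\operatorname{acc}}
\newcommand{\score}{\mathsf s}
\newcommand{\neff}{n_{\mathrm{eff}}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{A Nearly Lossless Reduction from Weighted to Unweighted Classification for Frozen Models with a Hold-Out Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

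\begin{abstract}
Most tabular foundation models accept no sample weights. One remedy is to change the architecture and fine-tune. Another is to resample the context, which wastes data when the weights vary widely. We show that a frozen classifier can use weights with almost no statistical loss if it has a hold-out guarantee: on every table with $m$ rows, its accuracy on a random held-out row is at most $r(m)$ below that of a rule $h$. Here $r(m)\ge m^{-1/2}$ and $mr(m)$ is concave and nondecreasing. From $n$ independent weighted observations with $K$ classes, polynomially many unweighted calls give an expected weighted excess risk over $h$ of at most
\[
CK\log^2 n\int_0^\infty \Pp(W>t)\,r\{n\Pp(W>t)\}\,dt .
\]
The weights may be unbounded and may depend on the labels. If the model is rate optimal for a class without weights, this bound is minimax for every integrable weight distribution, up to logarithms and the factor $K$. For weights with finite variance, a root-$n$ rate is preserved up to logarithms, whereas one round of resampling cannot guarantee a rate better than $n^{-1/3}$. The number of calls is too large for practical use.
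\end{abstract}

\section{Introduction}\label{sec:intro}

Sample weights turn many statistical problems into prediction problems. In two standard applications, the weight of an observation depends on its label and has no useful upper bound.

\begin{example}[Rarely observed cases]\label{ex:missing}
Suppose that data are missing at random and that a record is complete with known probability $\pi>0$, which may depend on its label. Giving each complete record the weight $1/\pi$ recovers the misclassification rate of the full population, up to a constant factor. The weights have finite variance whenever $1/\pi$ has a finite population mean, even if $\pi$ approaches zero.
\end{example}

\begin{example}[Treatment selection with weak overlap]\label{ex:treatment}
Suppose that an unconfounded treatment $A$ is assigned with known probability $\pi_A(X)>0$ and yields an outcome $R\in[0,1]$. Take $A$ as the label and $W=R/\pi_A(X)$ as the weight \citep{zhao}. The weighted excess risk of a rule is then its loss in policy value, and $\E W^2\le\sum_a\E\{1/\pi_a(X)\}$.
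\end{example}

In both examples we observe $n$ copies of $(X,Y,W)$ and want a rule $f$ with small risk $\Risk(f)=\E[W\ind\{f(X)\ne Y\}]$. A tabular foundation model \citep{hollmann} reads only unweighted pairs. \citet{xia} close this gap by inserting weights into the attention layers and fine-tuning on synthetic weighted tasks. Their broader aim is that progress on unweighted models should carry over to weighted problems. Their theorem, however, analyzes a network trained for the weighted problem and makes no use of the quality of the base model. We ask whether the guarantee of the base model itself can be carried over.

The classical general method is rejection sampling \citep{zadrozny}. Keeping each row with probability $\min(W/\tau,1)$ leaves about $n/\tau$ rows and incurs a bias of order $1/\tau$ when $\E W=1$ and $\E W^2\le2$. An unweighted rate $m^{-a}$ thus becomes $n^{-a/(1+a)}$. The effective sample size of \citet{kish}, $\neff=n(\E W)^2/\E W^2$, suggests that only a constant factor should be lost. We obtain three results.

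First, we give a reduction that treats the model as a frozen black box. We assume that on every table with $m$ rows, the model's hold-out accuracy is at most $r(m)$ below that of a rule $h$, for a regular rate $r(m)\ge m^{-1/2}$. With polynomially many calls, the expected weighted excess risk over $h$ is at most $CK\log^2n$ times
\begin{equation}\label{eq:psi}
\Psi_n=\int_0^\infty G(t)\,r\{nG(t)\}\,dt,\qquad G(t)=\Pp(W>t).
\end{equation}
The method knows neither $h$, nor $r$, nor the weight distribution. If $\sqrt m\,r(m)$ is nondecreasing, the excess risk divided by $\E W$ is at most $r(\neff)$, up to logarithms and the factor $K$.

Second, we show that $\Psi_n$ is the right quantity. For any class of rules whose unweighted minimax rate is $r$, and for any integrable weight distribution, no weighted method has worst-case excess risk of smaller order than $\Psi_n/\log n$. This includes methods that redesign and retrain the model.

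Third, we show that the gain requires more than resampling. Under the same hold-out guarantee with $r(m)\asymp\sqrt{d/m}$, a method that resamples rows in a single round cannot guarantee a rate better than $(d/n)^{1/3}$ for weights with finite variance, unless the number or length of its contexts is exponential in $d$.

\subsection{Related work}

The closest result is the rejection-sampling reduction of \citet{zadrozny}, whose cost is governed by the largest weight. For frozen tabular models, \citet{mcdowell} study thresholding and downsampling under class imbalance, and \citet{tolkowsky} resample the context with inverse propensity weights. \citet{xia} prove a minimax rate for weighted regression under bounded weights and coverage of the evaluation tasks by the pretraining distribution, and leave classification open. Their assumptions and ours are not nested. Rates for unweighted pretrained Transformers appear in \citet{ching} and \citet{ma}.

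Bounds that depend on the second moment of the weights are known for empirical risk minimization over a given class \citep{cortes,athey}. Integrals of the form \eqref{eq:psi} appear in multiplier inequalities for empirical processes \citep{han}. These results control a class that contains the learner's output. We have no such control, since the model may output anything and may memorize its context.

Our proof borrows several ideas. The online subroutine adapts the random playout and randomized rounding of \citet{kakade}, \citet{cesa} and \citet{rakhlin}, with a hold-out score in place of an optimization oracle. Viewing a learner as a test against random labels is due to \citet{vadhan} and \citet{kothari}. Enforcing a constraint by altering the feedback is in the spirit of \citet{cutkosky}. Our deferral rule is an approachability argument \citep{blackwell}. The new step is to reconcile forecasts made at different weight scales when the weight of the query is unknown.

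\subsection{Outline}
Section~\ref{sec:method} describes the method, Section~\ref{sec:theory} states the results, and Section~\ref{sec:discussion} discusses their limits. All proofs are in the supplementary material at the end of the paper.

\section{Methodology}\label{sec:method}

Let $X\in\mathcal X$, $Y\in[K]=\{1,\dots,K\}$ with $K\ge2$, and $W\ge0$. A \emph{model} receives an unweighted context and a query covariate and returns a label, possibly at random. Separate calls use independent randomness. We write $e_y$ for the $y$th unit vector in $\mathbb R^K$, $\ind_K$ for the vector of ones, and $v^+=\max(v,0)$.

The plan is to cut each weight into layers and to treat each layer as a problem with bounded weights. High layers contain few rows and can be handled with short tables. The layers may disagree about a query, however, and we cannot look up which layer should prevail, because the weight of the query depends on its unseen label. We therefore pass corrections between the layers. When the corrections are too weak, the disagreement identifies a small set of covariates with unusually large weights, which we defer to a later stage.

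\subsection{Hold-out scores and online forecasts}\label{sec:forecaster}

For a table $T=(x_i,y_i)_{i=1}^m$, order the rows uniformly at random. Use the first $\lfloor m/2\rfloor$ rows as the context and the next row as the query, and define the \emph{score}
\[
\score(T)=\ind\{\text{the model predicts the query label correctly}\}-1/K .
\]
This is the only way in which we use the model.

A \emph{forecaster} is given covariates $x_1,\dots,x_N$ and numbers $c_1,\dots,c_N\in[0,1]$. For a word $z\in\{0,1,\dots,K\}^N$, let $T(z)$ be the table of the pairs $(x_t,z_t)$ with $z_t\ne0$, and let $|z|$ be its size. Put $\phi(z)=|z|\,\E\score\{T(z)\}$, which is zero for the empty table. Under the \emph{null law}, the letters are independent and $\Pp(z_t=y)=c_t/(2K)$ for each $y\in[K]$. Let $F_t(z_1,\dots,z_t)$ be the mean of $\phi$ when the remaining letters follow the null law. In round $t$ the forecaster takes two steps.
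\begin{enumerate}
\item For $y=0,\dots,K$, it estimates $F_t(z_1,\dots,z_{t-1},y)$ by the mean $\widehat F_{ty}$ of $2N^4$ independent simulations of $|z|\score\{T(z)\}$. It sets $\widehat\eta_{ty}=\widehat F_{ty}-\widehat F_{t0}+1/K$ for $y\in[K]$. It announces $\xi_t\in[0,1]^K$, obtained by clipping each coordinate of $\widehat\eta_t$ to $[0,1]$.
\item It receives feedback $g_t\in[-c_t,1]^K$ and sets $\widetilde g_{ty}=g_{ty}\ind\{g_{ty}(\widehat\eta_{ty}-\xi_{ty})\le0\}$. It draws $z_t=y\in[K]$ with probability $(c_t+\widetilde g_{ty})/(2K)$, and $z_t=0$ with the remaining probability.
\end{enumerate}
Small values of $c_t$ keep the tables short, but they limit the negative feedback that the forecaster can accept.

\subsection{Reconciling the weight layers}\label{sec:stage}

Fix thresholds $0=\tau_0\le\dots\le\tau_L$ with $\tau_L>0$, and budgets $p_1,\dots,p_L>0$. For $k\in[L]$, let
\[
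u_k=\tau_k-\tau_{k-1},\qquad b_k(w)=(w\wedge\tau_k-\tau_{k-1})^+/u_k\in[0,1],
\]
with $b_k=0$ if $u_k=0$. Then $\sum_{k=1}^Lu_kb_k(w)=w\wedge\tau_L$.

A \emph{stage} has a parameter $q\in(0,1]$ and processes $N$ rows $(X_t,\alpha_t,Y_t,W_t)$. The flag $\alpha_t\in\{0,1\}$ marks the rows that are still active. Define
\[
\epsilon_k=\min(1,p_k/q),\quad \mu_k=q\epsilon_k,\quad I=\{k\in[L]:\epsilon_k<1\},\quad \epsilon_0=1,\quad u_0=\sum_{k=1}^Lu_k\epsilon_k .
\]
The stage runs forecasters $k=0,\dots,L$ on $X_1,\dots,X_N$, with $c_t=\alpha_t\epsilon_k$ for forecaster $k$. Forecaster $k\ge1$ serves layer $k$, and forecaster $0$ makes the prediction.

In round $t$, let $\xi_t^k$ be the announced vectors. If $\|\xi^0_t\|_1>1$, set $\iota_t=1$ and $\pi_t=\xi_t^0/\|\xi_t^0\|_1$. Otherwise set $\iota_t=0$ and $\pi_t=\xi_t^0+(1-\|\xi_t^0\|_1)\ind_K/K$. In both cases $\pi_t$ is a probability vector. The correction and the disagreement of layer $k\ge1$ are
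\[
\theta^k_{ty}=\epsilon_k\ind\{\xi^k_{ty}>\pi_{ty}\},\qquad \Delta_t^k=\max_y(\xi^k_{ty}-\pi_{ty})^+ .
\]
Next, the rule in Section~\ref{sec:gate} chooses a probability $\gamma_t\in[0,\alpha_t]$ of committing to the prediction. Only then does the stage read $(Y_t,W_t)$. It returns the feedback
\begin{equation}\label{eq:feedback}
g_t^k=\gamma_t\{b_k(W_t)e_{Y_t}-\theta_t^k\}\quad(k\ge1),\qquad
g_t^0=\gamma_t\Bigl\{\frac1{u_0}\sum_{k=1}^Lu_k\theta_t^k-\iota_t\ind_K\Bigr\}.
\end{equation}
Each $g_t^k$ lies in $[-\alpha_t\epsilon_k,1]^K$, as required.

\subsection{Deferral rule}\label{sec:gate}

Define
\[
D_t=\sum_{k\in I}u_k\{b_k(W_t)-\epsilon_k\}\Delta_t^k,\qquad
S_t=\sum_{k\in I}u_k\epsilon_k\Delta_t^k,\qquad
V_t=\max_{k\in I}\frac{b_k(W_t)}{\epsilon_k},
\]
with $V_t=0$ if $I$ is empty. Here $D_t$ bounds the cost of disagreement that the corrections fail to cover. With $A=\sum_{k=1}^Lu_k\sqrt{2N\mu_k}$ and $B=Nq/6$, the stage tracks
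\[
Z_t=\frac1A\sum_{s\le t}\gamma_sD_s,\qquad \widetilde Z_t=\frac1B\sum_{s\le t}(\alpha_s-\gamma_s)(1-V_s).
\]
The first sum is the uncovered cost on committed rows. The second grows when rows are deferred although their weights turn out to be small. We take $\gamma_t\in[0,\alpha_t]$ to solve
\begin{equation}\label{eq:gate}
\gamma_t\,Z_{t-1}^+S_t/A=(\alpha_t-\gamma_t)\,\widetilde Z_{t-1}^+/B ,
\end{equation}
with $\gamma_t=\alpha_t$ if both coefficients vanish. This equation does not involve $(Y_t,W_t)$.

\subsection{Prediction}\label{sec:prediction}

Take disjoint blocks of the sample, of sizes $n_1,\dots,n_J$. Stage $j$ uses block $j$ and $q_j=2^{1-j}$. A covariate $x$ starts with flag $\alpha=1$ and passes through stage $j$ as follows. Draw $t$ uniformly from $[n_j]$, temporarily replace $(X_t,\alpha_t)$ in the block by $(x,\alpha)$, and run the stage afresh until $\pi_t$ and $\gamma_t$ are known. With probability $\gamma_t$, draw a label from $\pi_t$ and reset the flag to zero.

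The flags of the sample are computed block by block. Each covariate in block $j$ passes through stages $1,\dots,j-1$ with its own independent randomness. To classify a query $x$, pass it through all $J$ stages and let $\widehat f(x)$ be the label that was drawn, or an arbitrary label if none was.

The \emph{default tuning} is as follows. Put $\ell=\lceil\log_2n\rceil$ and $N=\lfloor n/(\ell+1)\rfloor$. Let $J=L$ be the largest integer with $N2^{-L}\ge45\ell$, and take $n_j=N$ and $p_k=16L2^{-k}$. From one further pilot block of size $N$, let $\tau_k$ be the $\lceil N2^{-k}\rceil$th largest weight. If $N<90\ell$ or $\tau_L=0$, predict an arbitrary label.

Each run of a stage makes at most $2(L+1)(K+1)N^5$ calls, and there are at most $(n+1)J$ runs. A prediction therefore costs $O(Kn^6\log^2n)$ calls, each with fewer than $n$ context rows.

\section{Theoretical properties}\label{sec:theory}

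Let $h:\mathcal X\to[K]$ be a rule, and let $\acc_h(T)$ be the fraction of the rows of $T$ that it labels correctly. The expectation $\E\Risk(\widehat f)$ is over the sample and all randomization. We use $C$ for positive constants that are absolute unless stated otherwise.

\medskip\noindent
\textbf{Assumption 1:} The $n\ge2$ observations are independent copies of $(X,Y,W)$, and $0<\E W<\infty$.

\medskip\noindent
\textbf{Assumption 2:} For every fixed table $T$ with $m\le n$ rows, $\E\score(T)\ge\acc_h(T)-1/K-r(m)$.

\medskip\noindent
\textbf{Assumption 3:} The function $\rho(m)=mr(m)$, with $\rho(0)=0$, is concave and nondecreasing on $[0,\infty)$, and $\min(1,m^{-1/2})\le r(m)\le2$ for $m>0$.
\medskip

Assumption 2 says that the model competes with $h$ under a random train--test split. It involves no weights. It is a transductive guarantee, which asks for more than accuracy on independent samples \citep{dughmi}. Assumption 3 covers the rates $r(m)=2\min\{1,(d/m)^a\}$ with $d\ge1$ and $0<a\le1/2$.

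\begin{theorem}\label{thm:main}
Under Assumptions 1--3, the method with the default tuning satisfies
\[
\E\Risk(\widehat f)-\Risk(h)\le CK(\log n)^2\int_0^\infty G(t)\,r\{nG(t)\}\,dt .
\]
\end{theorem}

The integrand has a direct reading. The rows with weight above $t$ have probability $G(t)$, and the sample contains about $nG(t)$ of them. The bound charges each such set of rows the error that the model would make on that set alone. No smoothness is required of the weights, and their conditional moments given $X$ may be unbounded. Since the method uses neither $h$ nor $r$, the bound holds for all admissible pairs $(h,r)$ at once. A model that adapts to the complexity of the rule therefore keeps this adaptivity.

\begin{corollary}[Effective sample size]\label{cor:kish}
Suppose Assumptions 1--3 hold, $\E W^2<\infty$, and $\sqrt m\,r(m)$ is nondecreasing. Then the default tuning gives
\[
\frac{\E\Risk(\widehat f)-\Risk(h)}{\E W}\le CK(\log n)^3\,r(\neff).
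\]
\end{corollary}

In Example~\ref{ex:missing}, $\neff=n/\{\E\pi\,\E(1/\pi)\}$, where $n$ counts complete records and the means are over the full population. In Example~\ref{ex:treatment} with $r(m)=2\min(1,\sqrt{d/m})$, the loss in policy value is at most $CK(\log n)^3[(d/n)\sum_a\E\{1/\pi_a(X)\}]^{1/2}$.

The logarithms disappear when the weights have a moment to spare.

\begin{corollary}[Exact rates]\label{cor:exact}
Suppose Assumptions 1 and 2 hold with $r(m)=2\min\{1,(d/m)^a\}$, where $d\ge1$ and $0<a\le1/2$. Suppose $\E W^\nu\le\sigma^\nu$ for some $\nu>1/(1-a)$. A tuning that depends on $(n,d,a,\nu,\sigma)$ gives
\[
\E\Risk(\widehat f)-\Risk(h)\le C_{a,\nu}K\sigma(d/n)^a .
\]
\end{corollary}

In particular, finite variance suffices to preserve every rate $n^{-a}$ with $a<1/2$. A frozen classifier can also perform weighted regression, through a thresholding reduction in the style of \citet{langford}.

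\begin{corollary}[Weighted regression]\label{cor:regression}
Let $Y\in[0,1]$ and $g:\mathcal X\to[0,1]$. Suppose Assumptions 1 and 3 hold, and that a binary model on $\mathcal X\times[0,1]$ satisfies Assumption 2 for the rule $(x,v)\mapsto\ind\{g(x)>v\}$. Polynomially many calls give a predictor $\widehat g$ with
\[
\E[W\{\widehat g(X)-Y\}^2]-\E[W\{g(X)-Y\}^2]\le C(\log n)^2\Psi_n .
\]
\end{corollary}

Besides Assumption 2, the proofs use only the following properties of the score:
\begin{equation}\label{eq:null}
|\score|\le1,\qquad \E\score(T)\le0\ \text{ for fixed covariates and independent uniform labels.}
\end{equation}
The hold-out score has them because a uniform query label is independent of the prediction. Any other score with these properties may be substituted. The next result gives one for the posterior predictive distribution, which is the ideal target of pretraining with cross-entropy loss.

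\begin{proposition}[Ideal pretrained models]\label{prop:bayes}
Suppose the model returns posterior predictive probabilities under a prior on conditional label laws. Suppose the prior gives mass at least $e^{-d}$, with $d\ge1$, to each of the laws
\[
P_\lambda(y\mid x)\propto\exp[\lambda\ind\{y=h(x)\}],\qquad \lambda\in\{1,\tfrac12,\tfrac14,\dots\}\cap[n^{-1/2},1].
\]
Then a score computed from $m$ calls satisfies \eqref{eq:null} and Assumption 2 with $r(m)=\min(2,3\sqrt{d/m})$. The score depends on neither $h$ nor $d$.
\end{proposition}

The rest of the prior is arbitrary. It contains no weighted tasks, and it need not cover the distribution of the evaluation data.

We now turn to lower bounds. For a class $\mathcal H$ of rules, let $r^*(m)$ be the unweighted minimax expected excess risk over $\mathcal H$, based on $m$ independent observations from an arbitrary distribution.

\begin{theorem}[Minimax lower bound]\label{thm:lower}
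Suppose $r$ satisfies Assumption 3 and $r^*(m)\ge c\,r(m)$ for some $c>0$ and all integers $m\ge1$. Fix any distribution of $W\ge0$ with finite mean. For $n\ge2$, every weighted learning method $\widetilde f$ satisfies
\[
\sup_P\Bigl\{\E\Risk(\widetilde f)-\inf_{h\in\mathcal H}\Risk(h)\Bigr\}\ge c'\,\Psi_n/\log n,
\]
where $P$ ranges over the laws of $(X,Y,W)$ with that weight distribution, and $c'>0$ depends only on $c$.
\end{theorem}

If the model also satisfies Assumption 2 for every $h\in\mathcal H$, Theorems~\ref{thm:main} and~\ref{thm:lower} match up to a factor of order $K\log^3n$. In that case, no change of architecture or fine-tuning can improve the worst-case excess risk by more than this factor.

Finally, we compare with resampling. A \emph{one-round method of size $M$} looks at the weighted sample and the query and forms at most $M$ contexts. Each is a list of at most $M$ sample pairs $(X_i,Y_i)$, with repetitions allowed. The method then sees the model's predictive distribution for each context at every covariate value, and it may use this information in any way. Rejection sampling, the weighted bootstrap, oversampling, and ensembles of these are one-round methods.

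\begin{proposition}[Resampling loses a polynomial factor]\label{prop:oneround}
Let $K=2$, $|\mathcal X|=10(n+1)^2$ and $16\log(9M)\le d\le n$. For every one-round method $\widetilde f$ of size $M$, there are a rule $h$, a model satisfying Assumption 2 with $r(m)=\min(2,5\sqrt{d/m})$, and a task with $W\ge1$ and $\E W^2\le2$, such that
\[
\E\Risk(\widetilde f)-\Risk(h)\ge(d/n)^{1/3}/40 .
\]
\end{proposition}

For the same model and task, Corollary~\ref{cor:kish} gives the bound $C(\log n)^3\sqrt{d/n}$.

\section{Discussion}\label{sec:discussion}

A hold-out guarantee for an unweighted classifier transfers to weighted problems, at a cost that is nearly minimax whenever the guarantee itself is. For such models, the lack of a weight interface is mainly a computational obstacle. Weighted attention gives a prediction in one forward pass, while our method needs about $n^6$ calls. We report no experiments. It would be useful to know whether a few adaptive rounds can achieve the same bound.

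The analysis has two further limits. The labels in our tables are chosen adaptively, so the proof does not cover models that are only known to be accurate on independent samples. We have verified Assumption 2 for ideal pretrained models, but not for any released network. In addition, Assumption 3 excludes rates faster than $m^{-1/2}$, such as those available under margin conditions or in well-specified regression.

\appendix
\section*{Supplementary material}

We use the following consequences of Assumption 3 throughout. We have $\rho(cm)\le c\rho(m)$ for $c\ge1$, $c\rho(m)\le\rho(cm)$ for $0\le c\le1$, and $\rho(m)\ge\min(m,\sqrt m)$. In particular,
\begin{equation}\label{eq:floor}
\frac{\E W}{n}\le\int_0^\infty\min\{G(t),1/n\}\,dt\le\Psi_n=\frac1n\int_0^\infty\rho\{nG(t)\}\,dt .
\end{equation}
Let $G^{-1}(v)=\inf\{t\ge0:G(t)\le v\}$. For $t\ge0$, we have $G^{-1}(v)>t$ if and only if $G(t)>v$. Hence $G^{-1}(U)$ has the law of $W$ when $U$ is uniform on $(0,1)$.

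\section{Analysis of the method}

\subsection{The forecaster}

\begin{lemma}\label{lem:online}
Suppose \eqref{eq:null} and Assumptions 2--3 hold, and $N\le n$. The inputs $(x_t,c_t)_{t\le N}$ and the feedback may be random and adaptive, provided that the forecaster uses fresh randomness for each draw. Then
\[
\E\sum_{t=1}^N\ip{g_t}{e_{h(x_t)}-\xi_t}\le2K\rho(\bar m)+K,\qquad \bar m=\frac12\sum_{t=1}^N\E\bigl(c_t+\max_yg_{ty}^+\bigr).
\]
\end{lemma}

\begin{proof}
Write $h_t=e_{h(x_t)}$ and $\eta_{ty}=F_t(z_1,\dots,z_{t-1},y)-F_t(z_1,\dots,z_{t-1},0)+1/K$. Let $s_t(y)=h_{ty}-1/K$ for $y\in[K]$, and $s_t(0)=0$. Let $\E_t$ denote expectation over $z_t$, given everything that precedes its draw.

If $z_t$ followed the null law, both $F_t-F_{t-1}$ and $s_t(z_t)$ would have mean zero. The actual law moves the signed mass $\widetilde g_{ty}/(2K)$ from the letter $0$ to the letter $y$. Hence
\[
\E_t(F_t-F_{t-1})=\sum_{y=1}^K\frac{\widetilde g_{ty}}{2K}\Bigl(\eta_{ty}-\frac1K\Bigr),\qquad
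\E_ts_t(z_t)=\sum_{y=1}^K\frac{\widetilde g_{ty}}{2K}\Bigl(h_{ty}-\frac1K\Bigr).
\]
Under the null law, the nonzero letters are independent and uniform given their positions, so $F_0\le0$ by \eqref{eq:null}. Assumption 2 gives $\sum_ts_t(z_t)-\phi(z)\le\rho(|z|)$ for every word. Subtracting the two identities, summing over $t$, and using $F_N=\phi$, we obtain
\[
\frac1{2K}\E\sum_t\ip{\widetilde g_t}{h_t-\eta_t}=\E\Bigl\{\sum_ts_t(z_t)-\phi(z)+F_0\Bigr\}\le\E\rho(|z|)\le\rho(\bar m).
\]
The last step uses Jensen's inequality and $\E|z|\le\bar m$.

Each simulated value lies in $[-N,N]$. Given the past, $\widehat\eta_{ty}$ is therefore unbiased for $\eta_{ty}$, with variance at most $N^{-2}$. Since $|\widetilde g_{ty}|\le1$, it follows that $\E\sum_t\ip{\widetilde g_t}{\eta_t-\widehat\eta_t}\le K$.

It remains to check that $g_{ty}(h_{ty}-\xi_{ty})\le\widetilde g_{ty}(h_{ty}-\widehat\eta_{ty})$. This is immediate if $g_{ty}(\widehat\eta_{ty}-\xi_{ty})\le0$. Otherwise the right side is zero, and either $g_{ty}>0$ and $\xi_{ty}=1$, or $g_{ty}<0$ and $\xi_{ty}=0$. In both cases the left side is at most zero.
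\end{proof}

\subsection{One stage}

We require the budgets to satisfy
\begin{equation}\label{eq:budget}
\sum_{k=1}^LG(\tau_{k-1})/p_k\le1/4 .
\end{equation}

\begin{lemma}\label{lem:stage}
Suppose \eqref{eq:null}, \eqref{eq:budget} and Assumptions 2--3 hold, $N\le n$, and $N\mu_k\ge45$ for all $k\in[L]$. Suppose that each $W_t$ has tail $G$ and that $\Pp(\alpha_t=1)\le q$. Then
\begin{align}
\E\sum_{t=1}^N\gamma_t(W_t\wedge\tau_L)\bigl[\ind\{h(X_t)=Y_t\}-\pi_{tY_t}\bigr]&\le7K\sum_{k=1}^Lu_k\rho(N\mu_k),\label{eq:stage1}\\
\E\sum_{t=1}^N(\alpha_t-\gamma_t)&\le Nq/2.\label{eq:stage2}
\end{align}
\end{lemma}

\begin{proof}
\emph{Step 1: the deferral rule.} Since $b_k(W_t)\le\epsilon_kV_t$ for $k\in I$, we have $D_t\le S_t(V_t-1)$. By \eqref{eq:gate}, for every value of $W_t$,
\[
Z_{t-1}^+\,\frac{\gamma_tD_t}A+\widetilde Z_{t-1}^+\,\frac{(\alpha_t-\gamma_t)(1-V_t)}B\le0 .
\]
Apply the inequality $\{(z+\delta)^+\}^2\le(z^++\delta)^2$ to both sequences and sum over $t$. This gives
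\begin{equation}\label{eq:potential}
(Z_N^+)^2+(\widetilde Z_N^+)^2\le\sum_t\alpha_t\Bigl\{\frac{D_t^2}{A^2}+\frac{(1-V_t)^2}{B^2}\Bigr\}.
\end{equation}
For $k\in I$ we have $\mu_k=p_k$, and
\[
\E[\alpha_t\{b_k(W_t)-\epsilon_k\}^2]\le G(\tau_{k-1})+q\epsilon_k^2\le2\mu_k .
\]
As $0\le\Delta_t^k\le1$, Minkowski's inequality yields $N\E(\alpha_tD_t^2)\le A^2$. Next, \eqref{eq:budget} gives $\E V_t\le q/4$. Also $V_t\le\max_kq/\mu_k\le Nq/45$ and $Nq\ge45$. Therefore
\[
\E\{\alpha_t(1-V_t)^2\}\le q+\E V_t^2\le Nq^2\Bigl(\frac1{45}+\frac1{180}\Bigr)=\frac{B^2}N .
\]
The right side of \eqref{eq:potential} thus has mean at most $2$, so $\E Z_N\le\sqrt2$ and $\E\widetilde Z_N\le\sqrt2$. The second bound gives
\[
\E\sum_t(\alpha_t-\gamma_t)\le\sum_t\E V_t+\sqrt2B\le Nq\Bigl(\frac14+\frac{\sqrt2}6\Bigr)\le\frac{Nq}2,
\]
which is \eqref{eq:stage2}. The first gives
\begin{equation}\label{eq:uncovered}
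\E\sum_t\gamma_tD_t\le\sqrt2A\le2\sum_{k=1}^Lu_k\rho(N\mu_k).
\end{equation}

\emph{Step 2: the corrections cancel.} Write $h_t=e_{h(X_t)}$. By \eqref{eq:feedback},
\[
\sum_{k=0}^Lu_kg_t^k=\gamma_t\{(W_t\wedge\tau_L)e_{Y_t}-u_0\iota_t\ind_K\}.
\]
Since $\ip{\ind_K}{h_t-\pi_t}=0$, the $t$th summand in \eqref{eq:stage1} equals
\begin{equation}\label{eq:split}
\sum_{k=0}^Lu_k\ip{g_t^k}{h_t-\xi_t^k}+\sum_{k=0}^Lu_k\ip{g_t^k}{\xi_t^k-\pi_t}.
\end{equation}
If $\iota_t=0$, then $g_t^0\ge0$ and $\xi_t^0\le\pi_t$ coordinatewise. If $\iota_t=1$, both inequalities are reversed. Hence $\ip{g_t^0}{\xi_t^0-\pi_t}\le0$. For $k\ge1$,
\[
\ip{g_t^k}{\xi_t^k-\pi_t}=\gamma_t\Bigl\{b_k(W_t)(\xi^k_{tY_t}-\pi_{tY_t})-\epsilon_k\sum_y(\xi^k_{ty}-\pi_{ty})^+\Bigr\}\le\gamma_t\{b_k(W_t)-\epsilon_k\}\Delta_t^k .
\]
This is at most zero for $k\notin I$. The second sum in \eqref{eq:split} is therefore at most $\gamma_tD_t$.

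\emph{Step 3: the forecasters.} For forecaster $k\ge1$, the quantity $\bar m$ in Lemma~\ref{lem:online} is at most
\[
\frac12\sum_t\E\{\alpha_t\epsilon_k+\alpha_tb_k(W_t)\}\le\frac N2\{q\epsilon_k+\min(q,p_k)\}=N\mu_k .
\]
Since $\rho(N\mu_k)\ge1$, this forecaster contributes at most $3Ku_k\rho(N\mu_k)$ to the expected total of the first sum in \eqref{eq:split}. Forecaster $0$ has $\bar m\le Nq$, so it contributes at most
\[
3Ku_0\rho(Nq)=3K\sum_{k=1}^Lu_k\epsilon_k\rho(Nq)\le3K\sum_{k=1}^Lu_k\rho(N\mu_k).
\]
Adding \eqref{eq:uncovered} and using $6K+2\le7K$ proves \eqref{eq:stage1}.
\end{proof}

\subsection{All stages}

\begin{lemma}\label{lem:all}
Suppose \eqref{eq:null} and Assumptions 1--3 hold. Fix a nonrandom tuning that satisfies \eqref{eq:budget} and $n_j\mu_{jk}\ge45$ for all $j$ and $k$, where $\mu_{jk}=\min(p_k,q_j)$. Then
\[
\E\Risk(\widehat f)-\Risk(h)\le7K\sum_{j=1}^J\sum_{k=1}^L\frac{u_k\rho(n_j\mu_{jk})}{n_j}+\int_{\tau_L}^\infty G(t)\,dt+\int_0^\infty\min\{G(t),2^{-J}\}\,dt .
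\]
\end{lemma}

\begin{proof}
Let $(X,Y,W)$ be an independent test row, and let $\alpha^{(j)}$ be its flag on entering stage $j$. Condition on the first $j-1$ blocks and their flags. Every later row receives its flag for stage $j$ from its own covariate and its own randomness, by the same procedure. The flagged rows of block $j$ and the flagged test row are therefore conditionally independent and identically distributed. Substituting the test row at any position $t$ leaves the law of the block unchanged.

The pair $(\pi_t,\gamma_t)$ does not use $(Y_t,W_t)$. The prediction step thus computes the same pair as a full run on the substituted block. Put
\[
H=(W\wedge\tau_L)\bigl[\ind\{h(X)=Y\}-\ind\{\widehat f(X)=Y\}\bigr].
\]
Averaging over the position shows that $\E\{(\alpha^{(j)}-\alpha^{(j+1)})H\}$ and $\E\alpha^{(j+1)}$ equal the left sides of \eqref{eq:stage1} and \eqref{eq:stage2}, divided by $n_j$.

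We have $\E\alpha^{(1)}=q_1$. By induction, Lemma~\ref{lem:stage} gives $\E\alpha^{(j+1)}\le2^{-j}$ and
\[
\E\{(\alpha^{(j)}-\alpha^{(j+1)})H\}\le\frac{7K}{n_j}\sum_{k=1}^Lu_k\rho(n_j\mu_{jk})
\]
for all $j\le J$. Finally,
\[
\E\Risk(\widehat f)-\Risk(h)\le\sum_{j=1}^J\E\{(\alpha^{(j)}-\alpha^{(j+1)})H\}+\E(W-\tau_L)^++\E(\alpha^{(J+1)}W),
\]
and the last two terms are bounded by the two integrals.
\end{proof}

\section{Proofs of the upper bounds}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Every classifier has excess risk at most $\E W$, which is at most $n\Psi_n$ by \eqref{eq:floor}. If $N<90\ell$, then $n\le180\ell^2$ and the claim follows. Otherwise $1\le L\le\ell$, $n/N\le4\ell$ and $2^{-L}\le360\ell^2/n$.

Represent the pilot weights as $G^{-1}(U_i)$ with independent uniform $U_i$. Then $\tau_k=G^{-1}(v_k)$, where $v_k$ is the $\lceil N2^{-k}\rceil$th smallest $U_i$. By the multiplicative Chernoff bounds, the event
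\[
2^{-k-1}\le v_k\le2^{1-k}\quad\text{for all }k\in[L]
\]
fails with probability at most $2L\exp(-N2^{-L}/6)\le1/n$. Failure therefore contributes at most $\Psi_n$ to the excess risk.

Condition on a pilot block for which the event holds. Then $G(\tau_k)\le2^{1-k}$ for $0\le k\le L$, and $G(t)>2^{-k-1}$ for $0\le t<\tau_k$. The first fact gives \eqref{eq:budget}, and $N\mu_{jk}\ge N2^{-L}\ge45$. The two integrals in Lemma~\ref{lem:all} are each at most
\[
\int_0^\infty\min\{G(t),2^{1-L}\}\,dt\le720\ell^2\Psi_n,
\]
by \eqref{eq:floor}. If $\tau_L=0$, the first integral is $\E W$, which completes the proof. Otherwise we apply the lemma. For $t<\tau_k$, the second fact gives $N\mu_{jk}\le32LNG(t)\le32nG(t)$. Hence
\[
\sum_{j,k}\frac{u_k\rho(N\mu_{jk})}N\le\frac{32L}N\sum_k\int_{\tau_{k-1}}^{\tau_k}\rho\{nG(t)\}\,dt\le128\ell^2\Psi_n .
\]
The theorem follows because $\ell\le C\log n$.
\end{proof}

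\begin{proof}[Proof of Corollary~\ref{cor:kish}]
If $\neff<1$, then $r(\neff)\ge1$ and the claim is trivial. Otherwise let $\sigma^2=\E W^2$. Since $r$ is nonincreasing and $\sqrt m\,r(m)$ is nondecreasing,
\[
G(t)\,r\{nG(t)\}\le r(\neff)\Bigl\{G(t)+\frac{\E W}\sigma\sqrt{G(t)}\Bigr\}.
\]
Use this bound for $t\le\sigma\sqrt n$, and use $r\le2$ for larger $t$. As $G(t)\le\min(1,\sigma^2/t^2)$,
\[
\Psi_n\le r(\neff)\,\E W\,(2+\tfrac12\log n)+2\sigma/\sqrt n .
\]
Finally, $\sigma/\sqrt n=\E W/\sqrt{\neff}\le r(\neff)\,\E W$. Now apply Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
Rescale so that $\sigma=1$, and let constants depend on $a$ and $\nu$. The claim is trivial if $n/d$ is bounded by a constant. Otherwise put $\delta=(d/n)^{a\nu/(\nu-1)}$ and choose
\[
J=\lceil\log_2(1/\delta)\rceil,\quad L=\lceil J/\nu\rceil,\quad n_j=\lfloor n/(2j^2)\rfloor,\quad \tau_k=2^k,\quad p_k=12\cdot2^{-(k-1)\nu}\quad(k\ge1).
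\]
The blocks fit in the sample. Condition \eqref{eq:budget} holds because
\[
\sum_{k\ge1}2^{(k-1)\nu}G(\tau_{k-1})\le1+\frac{\E W^\nu}{1-2^{-\nu}}\le3 .
\]
We have $\mu_{jk}\ge\delta$ and $a\nu/(\nu-1)<1$, so $n_j\mu_{jk}\ge n_J\delta\ge45$ once $n/d$ is large. Lemma~\ref{lem:all} therefore applies.

Since $G(t)\le t^{-\nu}$, both integrals in the lemma are at most $C\delta^{1-1/\nu}=C(d/n)^a$. The double sum is at most
\[
C\Bigl(\frac dn\Bigr)^a\sum_jj^{2a}\sum_k2^k\min(p_k,q_j)^{1-a}\le C\Bigl(\frac dn\Bigr)^a\sum_jj^{2a}q_j^{\,1-a-1/\nu}\le C\Bigl(\frac dn\Bigr)^a .
\]
Here we split the inner sum at $2^k=q_j^{-1/\nu}$ and used $\nu(1-a)>1$ in both steps.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:regression}]
Attach an independent uniform variable $U$ to each row. Form the classification task with covariate $(X,U)$, label $\ind\{Y>U\}$ and weight $2W|Y-U|$. Its weight tail is at most $G(t/2)$, so its integral \eqref{eq:psi} is at most $2\Psi_n$.

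Suppose a classifier predicts $1$ at $(x,v)$ with probability $c(v)$, and let $\bar c=\int_0^1c(v)\,dv$. For a response $y$, its loss per unit of $W$, averaged over $U$, is
\[
y^2+\int_0^12(v-y)c(v)\,dv\ge(\bar c-y)^2 .
\]
Equality holds for $c(v)=\ind\{v<\bar c\}$, and thus for the rule defined by $g$. Theorem~\ref{thm:main} therefore gives the claimed bound for the predictor $\bar c$ derived from $\widehat f$ given the augmented sample. Let $\widehat g(x)$ be the mean of $n$ conditionally independent evaluations of $\widehat f(x,U)$, each with a fresh $U$. This adds at most $\E W/(4n)\le\Psi_n$ to the risk.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bayes}]
Let $\Pi$ be the prior. Multiplying the predictive probabilities of the successive labels of $T$, and then multiplying by $K^m$, gives
\[
\Lambda=\int\prod_{i=1}^m\{KP(y_i\mid x_i)\}\,d\Pi(P).
\]
Define $\score(T)=\min\{1,(\tfrac54\sqrt{\log^+\Lambda}-1)/\sqrt m\}$, which lies in $[-1,1]$. For uniform labels, $\E\Lambda=1$. Since $\log^+\Lambda\le\Lambda/e$, we get $\E\sqrt{\log^+\Lambda}\le e^{-1/2}<4/5$, which proves \eqref{eq:null}.

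Now fix $T$, and put $S=m\{\acc_h(T)-1/K\}$ and $\Gamma=\log^+\Lambda+d$. By the lemma of \citet{hoeffding},
\[
\log\{KP_\lambda(y\mid x)\}\ge\lambda[\ind\{y=h(x)\}-1/K]-\lambda^2/8 .
\]
Hence $S\le\Gamma/\lambda+\lambda m/8$ for every listed $\lambda$. If $\Gamma<m$, some listed $\lambda$ lies in $[\sqrt{\Gamma/m},2\sqrt{\Gamma/m})$, and so $S\le\frac54\sqrt{m\Gamma}$. If $\Gamma\ge m$, this bound is trivial. Thus
\[
\frac Sm\le\frac{\frac54\sqrt{\log^+\Lambda}-1}{\sqrt m}+\frac{1+\frac54\sqrt d}{\sqrt m}.
\]
Together with $S/m\le1$ and $\score\ge-1$, this gives Assumption 2.
\end{proof}

\section{Proofs of the lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $q\in[1/n,1]$ and an unweighted law $Q$. Generate $W=G^{-1}(U)$. If $U\le q$, draw $(X,Y)$ from $Q$. Otherwise take a fixed covariate and a uniform label, on which all rules have the same risk. Weighted excess risk then equals excess risk under $Q$ multiplied by
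\[
\omega(q)=\E[W\ind\{U\le q\}]=\int_0^\infty\min\{G(t),q\}\,dt .
\]
Let $m=\lceil C_0nq\rceil$ with $C_0\ge6$. From $m$ draws of $Q$ we can simulate the weighted sample, unless more than $m$ rows have $U\le q$. That event has probability at most $(enq/m)^m\le2^{-m}$. The supremum in the theorem is therefore at least $\omega(q)\{r^*(m)-2^{-m}\}$.

Since $r(m)\ge m^{-1/2}$ and $m\ge C_0$, we can choose $C_0$, depending only on $c$, so that $2^{-m}\le c\,r(m)/2$. Monotonicity of $\rho$ gives $r(m)\ge r(nq)/(C_0+1)$. The supremum is thus at least $c\,\omega(q)r(nq)/\{2(C_0+1)\}$.

Let $\mathcal Q$ be the set of powers of two in $[1/n,1]$. We claim that
\[
v\,r(nv)\le3\sum_{q\in\mathcal Q}\min(v,q)\,r(nq)\qquad\text{for all }v\in(0,1].
\]
If $q/2<v\le q$ for some $q\in\mathcal Q$, then $v\,r(nv)\le q\,r(nq)\le2v\,r(nq)$. Otherwise take $q=\min\mathcal Q$. Then $v\le q$ and $nq<2$, so $r(nv)\le2\le3r(nq)$. This proves the claim. Setting $v=G(t)$ and integrating gives $\Psi_n\le3(1+\log_2n)\max_{q\in\mathcal Q}\omega(q)r(nq)$, which completes the proof.
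\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:oneround}]
Use the labels $\pm1$, and let $b,h:\mathcal X\to\{\pm1\}$ be independent uniformly random functions. It suffices to prove the bound on average over $(b,h)$.

\emph{The model.} Consider two experts for predicting a sequence of labels. If the current covariate has appeared before, both repeat its most recent label. Otherwise one predicts $b(x)$ and the other predicts $-b(x)$. For a horizon of $m'+1$ rounds, define an online rule that runs exponential weights on these experts. It switches permanently to $h$ once $h$ has made over $\sqrt{dm'}$ more correct predictions than the better expert. Exponential weights has expected regret at most $\sqrt{m'+1}$ on every prefix \citep[Theorem~2.2]{cbl}. On any sequence, the online rule therefore trails $h$ by at most
\[
\sqrt{dm'}+1+\sqrt{m'+1}\le3\sqrt{d(m'+1)}
\]
expected correct predictions.

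Given a context of length $m'$, the model draws $i$ uniformly from $\{0,\dots,m'\}$, runs the online rule on the first $i$ rows, and predicts at the query. In a randomly ordered table, given the first $i$ rows, the query has the same law as row $i+1$. With $m'=\lfloor m/2\rfloor$, the model's accuracy is thus at least $\acc_h(T)-3\sqrt{d/(m'+1)}$. Since $m'+1\ge m/2$, Assumption 2 holds with the stated rate.

\emph{The task.} Let $\tau=(20n/d)^{1/3}$ and let $X$ be uniform. Independently, let $W=\tau$ with probability $1/(1+\tau^2)$, and $W=1$ otherwise. Then $\E W^2\le2$. Set
\[
\E(Y\mid X,W=1)=\frac{b(X)}{2\tau},\qquad \E(Y\mid X,W=\tau)=\frac{h(X)-b(X)}2 .
\]
The function $b$ cancels from $\E(WY\mid X)$, and
\begin{equation}\label{eq:corr}
\Risk(f)-\Risk(h)=\frac{\tau}{4(1+\tau^2)}\bigl[1-\E\{f(X)h(X)\}\bigr].
\end{equation}

\emph{The model rarely switches.} With probability at least $0.9$, the $n$ sample covariates and the query are distinct and at most $d\tau$ rows have weight $\tau$. Condition on such a sample and query, and on the contexts chosen by the method. The pairs $(b(X_i),h(X_i))$ are then independent. By Bayes' rule, the conditional mean of $(Y_ib(X_i),Y_ih(X_i))$ is $(1/(2\tau),0)$ if $W_i=1$, and $(-1/2,1/2)$ if $W_i=\tau$.

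Take a prefix of a context of length $m'$. Let $\mathcal I$ index its distinct sample rows, of which $l$ have weight $1$ and $v$ have weight $\tau$. Both experts are correct on repeated rows. The lead of $h$ over the better expert is therefore at most
\[
\frac12\Bigl\{\sum_{i\in\mathcal I}Y_ih(X_i)-\Bigl|\sum_{i\in\mathcal I}Y_ib(X_i)\Bigr|\Bigr\}.
\]
If both sums are replaced by their means, the expression in braces becomes
\[
\tfrac12\bigl(v-|l/\tau-v|\bigr)\le\tfrac12\min(v,l/\tau)\le\tfrac12\sqrt{vl/\tau}\le\tfrac12\sqrt{dm'} .
\]
By Hoeffding's inequality, each sum deviates from its mean by more than $\frac12\sqrt{dm'}$ with probability at most $2e^{-d/8}$. Without such a deviation, the lead is at most $\frac34\sqrt{dm'}$. There are at most $M^2$ nonempty prefixes, so a switch occurs with conditional probability at most $4M^2e^{-d/8}\le0.05$.

Let $f^\circ$ be the output of the method when it is given the model that never switches. This output depends on $h$ only through the sample. It is therefore uncorrelated with $h(X)$ on the event that the covariates are distinct. With probability at least $0.85$, that event holds and $\widetilde f(X)=f^\circ(X)$. Hence $\E\{\widetilde f(X)h(X)\}\le0.3$. By \eqref{eq:corr}, the average excess risk is at least $0.7/(8\tau)\ge(d/n)^{1/3}/40$.
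\end{proof}

\end{document}
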